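# Exceptional right-hand sides in the localization principle for exact penalty functions and augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the localization principle for exact penalty functions and augmented Lagrangians can fail for infinite dimensional problems that are not assumed to be well-posed. For cone constrained problems in separable spaces we prove, under mild assumptions on the optimal value function, that every local saddle point at a globally optimal solution is a global saddle point, unless the right-hand side of the constraint belongs to a $\sigma$-porous set. The type of porosity is defined by the cone and the augmenting function. For constraints with values in $\mathbb{R}^m$ we characterize the sets on which the principle can fail, and realize each of them by a problem with a $C^\infty$ objective function and a linear constraint. In particular, for inequality constraints the principle holds almost everywhere for exact penalty functions, but it can fail on a set of positive measure for the Hestenes–Powell–Rockafellar Lagrangian, even when the data are polynomials of degree four.

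## 1 Introduction

The *localization principle* reduces the global exactness of a penalty function, or the existence of a global saddle point of an augmented Lagrangian, to a local analysis near globally optimal solutions. It was developed for finite dimensional problems by Dolgopolik [6, 7, 8], who also gave infinite dimensional counterexamples [6, 7]. In [9] he extended it to infinite dimensional problems that are Levitin–Polyak well-posed with respect to an infeasibility measure.

Those counterexamples concern individual problems. It is natural to ask whether they survive a change of the right-hand side of the constraint, and more precisely: *on which sets of right-hand sides can the localization principle fail?*

Existing results on typical behaviour do not answer this question. Calmness, which is essentially equivalent to exactness, holds for almost all right-hand sides of finitely many inequalities [3, Section 6.4] and on a dense set in a much more general setting [2]. However, the set on which it holds can be meagre, and calmness does not yield saddle points of quadratic augmented Lagrangians. It is suggested in [9] that the principle is generic because well-posedness is generic. This argument applies when the objective function is allowed to vary in a suitable class (cf. [5, 11]). It does not apply here, since a problem can be ill-posed for every right-hand side.

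Our aim is to answer the question for the augmented Lagrangians with augmenting function $\|\cdot\|^\alpha$. The case $\alpha = 1$ corresponds to exact penalty functions, and the case $\alpha = 2$ to the Hestenes–Powell–Rockafellar Lagrangian. We show that in a separable space, outside a $\sigma$-porous set of right-hand sides, *one* local saddle point at *one* globally optimal solution is already global (Theorem 1). The conditions used in [9], namely well-posedness, attainment of the minimum of the Lagrangian, a multiplier common to all solutions, and uniformity of the local constants, are not needed.

For pointed cones in $\mathbb{R}^m$, $1 \le \alpha \le 2$, and continuous optimal value functions, we then give necessary and sufficient conditions for a set to consist of exceptional right-hand sides of some problem (Theorems 3 and 4). It follows that the principle is guaranteed almost everywhere if and only if $\alpha = 1$ and the cone has nonempty interior.

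Several tools come from real analysis. Porous exceptional sets and the countable decompositions producing them go back to Dolzhenko [10]; for porosity with a power gauge see [17]. The closest real variable results known to us are those of Zajíček [18] and Koc and Zajíček [12], which describe by strong right porosity the points where a function is Lipschitz from the left but not from the right. Placing bumps in the holes of a porous set to destroy (sub)differentiability is a known device [13, 14], and our smoothing of the bumps is a variant of the regularized maximum [4, Chapter I].

Section 2 contains the setting and standard facts on saddle points. The required notions of porosity are introduced in Section 3. The generic localization principle is proved in Section 4, while the converse results and the polynomial example are given in Section 5.

## 2 Preliminaries

Let $X$ be a metric space, $Q \subset X$ a nonempty set, $Y \ne \{0\}$ a real Banach space, and $K \subset Y$ a closed convex cone with polar cone $K^* = \{\lambda \in Y^* \mid \langle \lambda, k\rangle \le 0 \ \forall k \in K\}$. Given arbitrary maps $f \colon X \to \mathbb{R} \cup \{+\infty\}$ and $G \colon X \to Y$, we consider the family of problems
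$$
\min\ f(x) \quad \text{subject to} \quad G(x) - p \in K, \quad x \in Q, \tag{$\mathcal{P}_p$}
$$
where $p \in Y$. The optimal value of $(\mathcal{P}_p)$ is denoted by $\beta(p)$, and $\operatorname{argmin}(\mathcal{P}_p)$ is the set of feasible points $x$ with $f(x) = \beta(p) < +\infty$. Closed balls are denoted by $B(x, r)$. Since $K$ is a convex cone,
$$
\beta(q - k) \le \beta(q) \quad \forall q \in Y,\ k \in K. \tag{1}
$$

Fix $\alpha \ge 1$. Following [15, Chapter 11], for $\lambda \in K^*$ and $c > 0$ define
$$
\begin{aligned}
\Phi(y, \lambda, c) &= \inf\big\{ \langle \lambda, u \rangle + c\|u\|^\alpha \bigm| y - u \in K \big\}, \\
\mathscr{L}_p(x, \lambda, c) &= f(x) + \Phi(G(x) - p, \lambda, c).
\end{aligned}
$$
If $Y$ is a Hilbert space and $\alpha = 2$, this is the Hestenes–Powell–Rockafellar Lagrangian with penalty parameter $2c$. The function $\Phi$ is nondecreasing in $c$ and satisfies $\Phi(y, \lambda, c) \ge \langle \lambda, y \rangle$. Interchanging two infima gives
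$$
\inf_{x \in Q} \mathscr{L}_p(x, \lambda, c) = \inf_{q \in Y} \big( \beta(q) + \langle \lambda, q - p \rangle + c\|q - p\|^\alpha \big). \tag{2}
$$

**Definition 1.** A pair $(x_*, \lambda_*) \in Q \times K^*$ is a *local saddle point* of $\mathscr{L}_p$ if for some neighbourhood $U$ of $x_*$ and all sufficiently large $c$
$$
\sup_{\lambda \in K^*} \mathscr{L}_p(x_*, \lambda, c) \le \mathscr{L}_p(x_*, \lambda_*, c) \le \inf_{x \in U \cap Q} \mathscr{L}_p(x, \lambda_*, c) < +\infty. \tag{3}
$$
It is a *global saddle point* if one can take $U = X$.

When $\beta(p)$ is finite, put
$$
\omega_{p, \lambda, c}(q) = \beta(p) - \langle \lambda, q - p \rangle - c\|q - p\|^\alpha.
$$
The next lemma is standard (cf. [7, 15, 16]).

**Lemma 1.** *Let $(x_*, \lambda_*) \in Q \times K^*$ and let $U$ be a neighbourhood of $x_*$.*

1. *Inequalities (3) hold for all large $c$ if and only if $x_*$ is feasible for $(\mathcal{P}_p)$, $f(x_*) < +\infty$, and $\mathscr{L}_p(\cdot, \lambda_*, c) \ge f(x_*)$ on $U \cap Q$ for some $c > 0$.*
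2. *The pair $(x_*, \lambda_*)$ is a global saddle point if and only if $x_* \in \operatorname{argmin}(\mathcal{P}_p)$ and $\beta \ge \omega_{p, \lambda_*, c}$ on $Y$ for some $c > 0$.*

*Proof.* If $y \in K$, then $\Phi(y, \lambda, c) \le 0 = \Phi(y, 0, c)$. If $y \notin K$, there is $\lambda \in K^*$ with $\langle \lambda, y \rangle > 0$, and $\Phi(y, t\lambda, c) \to +\infty$ as $t \to +\infty$. So the supremum in (3) equals $f(x_*)$ for feasible $x_*$, and $+\infty$ otherwise. Together with monotonicity in $c$ this gives the first claim. The second claim follows from the first one and (2). ∎

*Remark 1.* Let $\alpha = 1$ and $F_{p,c}(x) = f(x) + c \operatorname{dist}(G(x) - p, K)$. For $c > \|\lambda\|$ one has
$$
F_{p, c - \|\lambda\|} \le \mathscr{L}_p(\cdot, \lambda, c) \le F_{p, c + \|\lambda\|}.
$$
Hence, for $x_* \in \operatorname{argmin}(\mathcal{P}_p)$ and any $\lambda \in K^*$, the pair $(x_*, \lambda)$ is a local saddle point if and only if $F_{p,c}$ is locally exact at $x_*$. It is a global saddle point if and only if $\inf_Q F_{p,c} = \beta(p)$ for some $c$, which is equivalent to the global exactness of $F_{p,c}$ [9, Proposition 1]. Thus all results below with $\alpha = 1$ are results on exact penalty functions.

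**Definition 2.** Let $\Sigma_{loc}$ be the set of those $p$ for which $\mathscr{L}_p$ has a local saddle point $(x, \lambda)$ with $x \in \operatorname{argmin}(\mathcal{P}_p)$. Let $\Sigma_{glob}$ be the set of those $p$ for which $\mathscr{L}_p$ has a global saddle point. The set $E = \Sigma_{loc} \setminus \Sigma_{glob}$ is called the *exceptional set* of the family $(\mathcal{P}_p)$.

## 3 Porosity with respect to a cone

The size of $E$ will be measured by means of holes shaped as truncated cones:
$$
H(q, r) = \{ q - k \mid k \in K,\ \|k\| \le r \}.
$$

**Definition 3.** A set $A \subset Y$ is *$(K, \alpha)$-porous at* $p \in Y$ if for every $N > 0$ there are points $q$ arbitrarily close to $p$ such that
$$
H\big(q, N\|q - p\|^\alpha\big) \cap \operatorname{cl} A = \emptyset.
$$
Omitting the prefix $(K, \alpha)$ from now on, we call $A$

1. *porous*, if it is porous at each of its points;
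2. *$\sigma$-porous*, if it is a countable union of porous sets;
3. *piecewise porous*, if it is a countable union of porous sets that are relatively closed in $A$;
4. *scatteredly porous*, if for every nonempty $B \subset A$ there is an open set $U$ such that $B \cap U$ is nonempty and porous.

All four properties pass to subsets. Porosity at $p$ depends only on the part of $\operatorname{cl} A$ lying in a neighbourhood of $p$. For $K = \{0\}$ the porous sets are exactly the nowhere dense sets. For $K = (-\infty, 0]$ and $\alpha = 1$ they are the strongly right porous sets considered in [12].

For $0 < \varepsilon < 1/4$ define
$$
C_\varepsilon = \big\{ t \in \mathbb{R} \bigm| \operatorname{dist}(t, 2^{-i}\mathbb{Z}) \ge \varepsilon i^{-2} 2^{-i} \ \ \forall i \ge 1 \big\}.
$$
This set is closed and $1$-periodic, and $[0,1] \setminus C_\varepsilon$ has measure at most $2\varepsilon \sum_i i^{-2} < 4\varepsilon$.

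**Proposition 1.**

1. *Porous and scatteredly porous sets are nowhere dense. In particular, $\sigma$-porous sets are meagre.*
2. *If $Y = \mathbb{R}^m$, $\alpha = 1$ and $\operatorname{int} K \ne \emptyset$, then $\sigma$-porous sets have Lebesgue measure zero.*
3. *If $Y = \mathbb{R}^m$ and either $\alpha > 1$ or $\operatorname{int} K = \emptyset$, then for some unit vector $\nu$ all sets $\{ p \mid \langle \nu, p \rangle \in C_\varepsilon \}$ are porous.*

*Proof.* 1. A porous set is scatteredly porous. Suppose that a scatteredly porous set $A$ is dense in a nonempty open set $V$. Then some nonempty set $A \cap V \cap U$, with $U$ open, is porous. This is impossible, since its closure contains $V \cap U$, while $q \in H(q, r)$ for all $q$ and $r$.

2\. Choose a ball $B(e, \eta) \subset K \cap B(0,1)$. If $d = \|q - p\| > 0$, then
$$
B(q - de, \eta d) \subset H(q, d) \subset B(p, 2d).
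$$
So no point of a porous set $A$ is a density point of $\operatorname{cl} A$, and the Lebesgue density theorem applies.

3\. Take $\nu \perp K$ if $\operatorname{int} K = \emptyset$, and any unit vector $\nu$ otherwise. For each $p$ and $i$ there is $q$ with $\|q - p\| \le 2^{-i}$ and $\langle \nu, q \rangle \in 2^{-i}\mathbb{Z}$. If $\nu \perp K$, the function $\langle \nu, \cdot \rangle$ is constant on $H(q, N\|q-p\|^\alpha)$. If $\alpha > 1$, it differs there from $\langle \nu, q\rangle$ by at most $N2^{-i\alpha}$, which is less than $\varepsilon i^{-2}2^{-i}$ for large $i$. In both cases its values avoid $C_\varepsilon$. ∎

## 4 The generic localization principle

Let $W \subset Y$ be an open set. We use two assumptions:

- **(H1)** there is $M > 0$ such that $\beta(q) \ge -M(1 + \|q\|^\alpha)$ for all $q \in Y$;
- **(H2)** either $\operatorname{int} K \ne \emptyset$, or $\beta$ is upper semicontinuous on $W$.

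By (2), assumption (H1) means that $\mathscr{L}_p(\cdot, \lambda, c)$ is bounded below on $Q$ for at least one triple $(p, \lambda, c)$. It is therefore necessary for $\Sigma_{glob} \ne \emptyset$. Assumption (H2) is automatic for finitely many inequalities, for semidefinite constraints, and for inequalities in spaces of continuous functions on compact sets. For other cones it follows from a pointwise constraint qualification (see Corollary 2).

**Lemma 2.** *Let (H1) and (H2) hold, $p \in W$, $\beta(p)$ be finite, and $\lambda \in K^*$. Suppose that $\beta \ge \omega_{p, \lambda, c_0}$ on a set $D \subset Y$ for some $c_0 > 0$. Then either $\beta \ge \omega_{p, \lambda, c}$ on $Y$ for some $c > 0$, or $D$ is porous at $p$.*

*Proof.* If the first alternative fails, then for each $n \in \mathbb{N}$ there is $q_n$ with $\beta(q_n) < \omega_{p, \lambda, n}(q_n)$. Clearly, $d_n := \|q_n - p\| > 0$. By (H1) one has $n d_n^\alpha \le M'(1 + d_n^\alpha)$ with $M'$ independent of $n$. Hence $d_n \to 0$.

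Fix $N > 0$ and put $H_n = H(q_n, N d_n^\alpha)$. Let $n$ be so large that
$$
d_n \le 1, \qquad H_n \subset W, \qquad n \ge N\|\lambda\| + c_0(1 + N)^\alpha.
$$
For $q \in H_n$ one has $\|q - q_n\| \le N d_n^\alpha$ and $\|q - p\| \le (1 + N)d_n$. Therefore
$$
\begin{aligned}
\omega_{p, \lambda, c_0}(q) &\ge \beta(p) - \langle \lambda, q_n - p \rangle - \big( N\|\lambda\| + c_0(1 + N)^\alpha \big) d_n^\alpha \\
&\ge \omega_{p, \lambda, n}(q_n) > \beta(q_n) \ge \beta(q),
\end{aligned}
$$
where the last inequality is (1). In particular, $H_n \cap D = \emptyset$.

If $\beta$ is upper semicontinuous on $W$, then $\{ q \in W \mid \beta(q) < \omega_{p, \lambda, c_0}(q) \}$ is an open set that contains $H_n$ and misses $D$. So $H_n \cap \operatorname{cl} D = \emptyset$, as required.

Suppose now that there is $e \in \operatorname{int} K$, which we may take with $\|e\| \le 1$. Given $N' > 0$, apply the above with $N = 2 + 2^\alpha N'$ and put $q_n' = q_n - d_n^\alpha e$. Then $\|q_n' - p\| \le 2d_n$. Every point of $H(q_n', N'\|q_n' - p\|^\alpha)$ has the form $q_n - k$ with $k \in \operatorname{int} K$ and $\|k\| < N d_n^\alpha$. This hole thus lies in $\operatorname{int} H_n$ and misses $\operatorname{cl} D$. ∎

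The idea of the next proof is that, in a separable space, the solutions of different problems $(\mathcal{P}_p)$ must share neighbourhoods. The local saddle point inequality for one problem can then be tested at the solutions of the others.

**Theorem 1 (generic localization principle).** *Let (H1) and (H2) hold, and let $S \subset X$ be a separable set. Then there is a $\sigma$-porous set $Z$ such that for every $p \in W \setminus Z$ each local saddle point $(x, \lambda)$ of $\mathscr{L}_p$ with $x \in S \cap \operatorname{argmin}(\mathcal{P}_p)$ is a global saddle point. In particular, if $X$ is separable, then $E \cap W$ is $\sigma$-porous.*

*Proof.* Consider the open balls of $X$ with rational radii and centres in a countable dense subset of $S$. Arrange them in a sequence $U_1, U_2, \dots$ in which each ball occurs infinitely often. We say that a triple $(p, x, \lambda)$ is *of class $j$* if
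$$
\begin{gathered}
x \in U_j \cap \operatorname{argmin}(\mathcal{P}_p), \qquad \lambda \in K^*, \qquad \|\lambda\| \le j, \\
\mathscr{L}_p(\cdot, \lambda, j) \ge \beta(p) \ \text{ on } U_j \cap Q.
\end{gathered}
$$
By Lemma 1, every local saddle point mentioned in the theorem gives a triple of some class. Let $D_j$ be the set of first components of all triples of class $j$.

Let $(p, x, \lambda)$ be of class $j$ and $q \in D_j$. The problem $(\mathcal{P}_q)$ has a solution $x' \in U_j$, and $u = q - p$ is admissible in the definition of $\Phi(G(x') - p, \lambda, j)$. Hence
$$
\beta(p) \le \mathscr{L}_p(x', \lambda, j) \le \beta(q) + \langle \lambda, q - p \rangle + j\|q - p\|^\alpha.
$$
In other words,
$$
\beta \ge \omega_{p, \lambda, j} \ \text{ on } D_j \quad \text{for every triple } (p, x, \lambda) \text{ of class } j. \tag{4}
$$

Let $Z_j \subset D_j$ consist of those $p \in W$ for which there is a triple $(p, x, \lambda)$ of class $j$ such that $(x, \lambda)$ is not a global saddle point. By (4) and Lemmas 1 and 2, the set $D_j$ is porous at each point of $Z_j$. So $Z_j$ is porous, and one can take $Z = \bigcup_j Z_j$. ∎

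*Remark 2.* Theorem 1 is not a consequence of generic well-posedness. Replace $X$ and $Q$ by $X \times \ell_2$ and $Q \times \ell_2$, and $f(x)$ by $f(x) + \sum_n 2^{-n}z_n^2$. This changes none of $\beta$, $\Sigma_{loc}$, $\Sigma_{glob}$. However, every solvable problem of the family becomes ill-posed in all senses considered in [9]. Indeed, if $x_*$ is a solution and $\{e_n\}$ is the canonical basis of $\ell_2$, then $(x_*, e_n)$ is a feasible minimizing sequence that stays away from the solution set.

In the reflexive case, separability can be moved from $X$ to $Y$.

**Corollary 1.** *Let (H1) and (H2) hold, $X$ be a reflexive Banach space, $Y$ be separable, and $Q$ be weakly sequentially closed. Let $f$ and the functions $\operatorname{dist}(G(\cdot) - p, K)$, $p \in W$, be weakly sequentially lower semicontinuous on $Q$. Then the following is true for all $p \in W$ outside a $\sigma$-porous set: if $(\mathcal{P}_p)$ is solvable and each of its solutions forms a local saddle point with some multiplier, then $p \in \Sigma_{glob}$.*

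*Proof.* For each $R \in \mathbb{N}$ let $Q_R = \{ x \in Q \mid \|x\| \le R,\ f(x) < +\infty \}$. Choose a countable subset of $Q_R$ whose image under $(f, G)$ is dense in the image of $Q_R$. Let $S$ be the closed linear span of all chosen points.

If $x$ solves $(\mathcal{P}_p)$, there is a bounded sequence $\{x_n\} \subset S \cap Q$ with $f(x_n) \to f(x)$ and $G(x_n) \to G(x)$. A weak limit of a subsequence belongs to $S \cap Q$ and solves $(\mathcal{P}_p)$. It remains to apply Theorem 1. ∎

If $\beta$ is lower semicontinuous, which is the usual condition for the absence of a duality gap, the exceptional set has additional structure.

**Theorem 2.** *Let $X$ be separable, (H1) and (H2) hold, and $\beta$ be lower semicontinuous on $W$. Then $E \cap W$ is piecewise porous. If, moreover, $W \subset \Sigma_{loc}$, then $E \cap W$ is scatteredly porous, and global saddle points exist for all $p$ in a dense open subset of $W$.*

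*Proof.* Let $D_j$ be the sets from the proof of Theorem 1 with $S = X$, and put $E_j = E \cap W \cap \operatorname{cl} D_j$. These sets cover $E \cap W$ and are relatively closed in it. Let us show that they are porous.

Fix $p \in E_j$ and triples $(p_n, x_n, \lambda_n)$ of class $j$ with $p_n \to p$. The bounded sequence $\{\lambda_n\}$ has a weak$^*$ cluster point $\lambda \in K^*$. For $q \in D_j$ inequality (4) gives $\beta(q) \ge \omega_{p_n, \lambda_n, j}(q)$. Pass to a subsequence along which $\langle \lambda_n, q - p \rangle \to \langle \lambda, q - p \rangle$. The lower semicontinuity of $\beta$ at $p$ then yields $\beta(q) \ge \omega_{p, \lambda, j}(q)$.

The problem $(\mathcal{P}_p)$ is solvable and $p \notin \Sigma_{glob}$. So Lemmas 1 and 2 show that $D_j$ is porous at $p$. Since $\operatorname{cl} E_j \subset \operatorname{cl} D_j$, the set $E_j$ is porous.

Now let $W \subset \Sigma_{loc}$ and $\emptyset \ne B \subset E \cap W$. The Baire space $W \cap \operatorname{cl} B$ is covered by the closed sets $\operatorname{cl} D_j$. Hence there are $j$ and an open set $U \subset W$ with $\emptyset \ne U \cap \operatorname{cl} B \subset \operatorname{cl} D_j$. Then $B \cap U$ is a nonempty subset of $E_j$, and so it is porous. The last claim follows from Proposition 1. ∎

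The next corollary uses regularity conditions at only one solution of each problem.

**Corollary 2.** *Let $X$ be a separable Banach space, $Q$ be closed and convex, $f$ be locally Lipschitz, $G$ be of class $C^1$, and (H1) hold. Suppose that for each $p \in W$ some $x_p \in \operatorname{argmin}(\mathcal{P}_p)$ satisfies Robinson's condition*
$$
0 \in \operatorname{int}\big( G(x_p) - p + G'(x_p)(Q - x_p) - K \big).
$$
*Suppose also that one of the following assumptions holds:*

1. *$\alpha = 1$;*
2. *$\alpha = 2$, $X = Q$ and $Y$ are Hilbert spaces, $K = \{0\}$, $f$ and $G$ are of class $C^2$, and for each $p \in W$ the Hessian of the classical Lagrangian at $x_p$ and its Lagrange multiplier is coercive on $\ker G'(x_p)$.*

*Then $W \setminus \Sigma_{glob}$ is meagre. It is nowhere dense if $\beta$ is lower semicontinuous on $W$.*

*Proof.* Let $\Omega(q)$ be the feasible set of $(\mathcal{P}_q)$. By Robinson's stability theorem [1, Section 2.3], there is $\kappa > 0$ such that
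$$
\operatorname{dist}(x, \Omega(q)) \le \kappa \operatorname{dist}(G(x) - q, K)
$$
for all $x \in Q$ near $x_p$ and $q$ near $p$. Taking $x = x_p$, one gets $\beta(q) \le \beta(p) + O(\|q - p\|)$, so (H2) holds.

Taking $q = p$ and using the Lipschitz continuity of $f$, one sees that $F_{p,c}$ is locally exact at $x_p$. In the second case the gradient of $\mathscr{L}_p$ vanishes at $x_p$, and its Hessian is the classical one plus $2c\,G'(x_p)^*G'(x_p)$. Since $G'(x_p)$ is surjective, this sum is coercive for large $c$.

In both cases $W \subset \Sigma_{loc}$, and Theorems 1 and 2 apply. ∎

Neither separability nor (H2) can be dropped, and perturbations of the right-hand side cannot be replaced by linear perturbations of the objective function. In the following three examples $Y = \mathbb{R}$ and $\alpha = 1$.

**Example 1.** Let $X = Q = \mathbb{R}$ with the discrete metric, $G(x) = x$ and $K = (-\infty, 0]$. Let $f$ be bounded, decreasing, continuous in the usual topology, and Lipschitz on no interval. Then $\beta = f$ and $\Sigma_{loc} = \mathbb{R}$. For each $c$ the set $\{ p \mid \beta \ge \omega_{p, 0, c} \}$ is closed and $\beta$ is Lipschitz on it, so it is nowhere dense. Thus $\Sigma_{glob}$ is meagre.

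**Example 2.** Let $K = \{0\}$ and
$$
X = Q = (\mathbb{R} \times \{0\}) \cup \bigcup_{i \ge 1} (2^{-i}\mathbb{Z} \times \{i\}) \subset \mathbb{R}^2.
$$
Put $G(t, i) = t$, $f(t, 0) = 0$, and $f(t, i) = -1/i$ for $i \ge 1$. All problems are solvable, $\beta$ is lower semicontinuous, and $\Sigma_{loc} = \mathbb{R}$ because $f$ is locally constant. If $p$ is not a dyadic rational, then $\beta(p) = 0$, while $\beta \le -1/i$ at some point within $2^{-i}$ of $p$. So every such $p$ belongs to $E$.

**Example 3.** Let $X = \ell_2$, $Q = \{0, e_1, e_2, \dots\}$, $G(x) = \sum_n 4^{-n}x_n$, $K = (-\infty, 0]$, $p = 0$, and $f(x) = \langle y, x \rangle$. The only feasible point is isolated in $Q$, so the penalty function is locally exact for every $y \in \ell_2$. It is globally exact if and only if $\inf_n 4^n y_n > -\infty$, which holds only for a meagre set of $y$.

## 5 Description of exceptional sets

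In this section $Y = \mathbb{R}^m$ with the Euclidean norm $|\cdot|$, the cone $K$ is pointed (the case $K = \{0\}$ is allowed), and $1 \le \alpha \le 2$. We show that both conclusions of Theorem 2 can be reversed. The first step is to construct a function that is large in the holes of a given set.

**Lemma 3.** *Let $F \subset \mathbb{R}^m$ be a nonempty closed set and $\varepsilon > 0$. There is a continuous function $a \colon \mathbb{R}^m \to [0, \varepsilon]$ such that:*

1. *$a$ is of class $C^\infty$ outside $F$, and $a(t) > 0$ only if $0 < \operatorname{dist}(t, F) < \varepsilon$;*
2. *$a(t - k) \ge a(t) - |k|$ for all $t \in \mathbb{R}^m$ and $k \in K$;*
3. *if $F$ is porous at $p \in F$, then $\limsup_{q \to p} a(q)/|q - p|^\alpha = +\infty$.*

*Proof.* **Part 1: one hole.** Let $r > 0$ and $H(q, r) \cap F = \emptyset$. Since $H(q,r)$ is compact, there is $\rho \in (0, r]$ such that
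$$
T = \{ t \mid \operatorname{dist}(t, H(q, r)) \le 2\rho \} \subset B(q, 3r)
$$
does not meet $F$. Define
$$
d(t) = \max\Big\{ 0,\ \sup_{k \in K} \Big( r - |k| - \frac{r}{\rho}\,|t - q + k| \Big) \Big\}.
$$
This function is Lipschitz, $0 \le d \le r$, $d \ge r/2$ on $B(q, \rho/2)$, and $d(t) = 0$ whenever $\operatorname{dist}(t, H(q, r)) \ge \rho$. Replacing $k$ by $k + k'$ in the supremum shows that
$$
d(t - k') \ge d(t) - |k'| \quad \forall k' \in K. \tag{5}
$$

**Part 2: choice of holes.** Choose $i_0$ such that $4i2^{-i} < \varepsilon$ for all $i \ge i_0$. For integers $i \ge i_0$ and $1 \le j \le i$ put $r_{ij} = j2^{-i\alpha}$ and
$$
V_{ij} = \big\{ q \bigm| \operatorname{dist}(q, F) \le 2^{-i},\ H(q, r_{ij}) \cap F = \emptyset \big\}.
$$
Let $N_{ij}$ be a maximal $2^{-i}$-separated subset of $V_{ij}$. Apply Part 1 to all pairs $(q, r_{ij})$ with $q \in N_{ij}$, and enumerate the resulting objects as $d_n$, $\rho_n$, $T_n$. We call $i$ the *generation* of $n$.

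The sets $T_n$ of generation $i$ form a locally finite family and lie within distance $4i2^{-i}$ of $F$. The corresponding functions $d_n$ do not exceed $i2^{-i}$. In particular, the whole family $\{T_n\}$ is locally finite outside $F$.

**Part 3: smoothing.** Let $\zeta_n$ be independent random vectors with $C^\infty$ densities supported in $B(0, \rho_n/2)$. Put
$$
a(t) = \mathbb{E} \sup_n d_n(t - \zeta_n),
$$
with $a = 0$ if the family is empty. Each function $d_n(\cdot - \zeta_n)$ vanishes outside $T_n$. This gives $0 \le a \le \varepsilon$ and the claim on the set $\{a > 0\}$. Property 2 follows from (5).

For every $i$, each point of $F$ has a neighbourhood that misses all $T_n$ of generations at most $i$. So $a$ is continuous at the points of $F$.

Near a point outside $F$ only finitely many indices $n \le n_0$ matter. There $a(t)$ is the value at $(t, \dots, t)$ of the convolution of the continuous function $(t_1, \dots, t_{n_0}) \mapsto \max_n d_n(t_n)$ with the joint density of $(\zeta_1, \dots, \zeta_{n_0})$. Hence $a$ is $C^\infty$ outside $F$.

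**Part 4: growth.** Let $F$ be porous at $p \in F$, and fix $j$. There are points $q \ne p$ arbitrarily close to $p$ with $H(q, 4j|q - p|^\alpha) \cap F = \emptyset$. Define $i$ by $2^{-i-1} < |q - p| \le 2^{-i}$. We may assume that $i \ge \max\{i_0, j\}$.

Then $r_{ij} \le 4j|q - p|^\alpha$, so $q \in V_{ij}$. Consequently, there is $q' \in N_{ij}$ with $0 < |q' - p| \le 2^{1-i}$. For this point
$$
a(q') \ge \frac{r_{ij}}{2} \ge \frac{j}{8}\,|q' - p|^\alpha.
$$
Since $j$ is arbitrary, property 3 holds. ∎

**Definition 4.** The family $(\mathcal{P}_p)$ is *admissible* if $X$ is separable, (H1) holds, and $\beta$ is finite and continuous. An admissible family is *smooth* if $X = Q = \mathbb{R}^m \times \ell_2$, $G(t, z) = t$, and $f$ is weakly lower semicontinuous and of class $C^\infty$.

A right-hand side $p$ is *regular* if $\operatorname{argmin}(\mathcal{P}_p)$ is nonempty and finite, and there is $\lambda_p \in K^*$ such that $(x, \lambda_p)$ is a local saddle point for every $x \in \operatorname{argmin}(\mathcal{P}_p)$.

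**Proposition 2.** *Let $F_1, F_2, \ldots \subset \mathbb{R}^m$ be nonempty closed sets. There is a smooth family with the following property. Every $p$ such that*
$$
0 < \operatorname{dist}(p, F_l) < 1/l \quad \text{for only finitely many } l \tag{6}
$$
*is regular. If, in addition, some $F_l$ contains $p$ and is porous at $p$, then $p \notin \Sigma_{glob}$.*

*Proof.* **Part 1: construction.** Since $K$ is pointed, there is $\mu \in \mathbb{R}^m$ with $\langle \mu, k \rangle \le -|k|$ on $K$. Let $a_l$ be given by Lemma 3 for $F = F_l$ and $\varepsilon = 1/l$. The function
$$
v(t) = -\langle \mu, t \rangle - \sum_{l \ge 1} 2^{-l-1} a_l(t)
$$
is continuous, and $v(t) \ge -\langle \mu, t \rangle - 1/2$. By property 2 of Lemma 3,
$$
v(t + k) \ge v(t) + |k|/2 \quad \forall t \in \mathbb{R}^m,\ k \in K. \tag{7}
$$

On each open set $O_l = \{ a_l > 0 \}$ take a locally finite smooth partition of unity with compact supports in $O_l$. Multiply its members by $2^{-l-1}a_l$ and extend them by zero. Enumerate the functions obtained for all $l$ as $b_1, b_2, \dots$, adding zero functions if necessary. They are smooth and nonnegative, and
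$$
v(t) = -\langle \mu, t \rangle - \sum_n b_n(t).
$$
A point satisfying (6) belongs to finitely many $O_l$, and hence to finitely many sets $\operatorname{supp} b_n$.

Let $w_n \ge 0$ be a $C^\infty$ function whose zero set is $\operatorname{supp} b_n$. Let $\chi \colon \mathbb{R} \to [0, 1]$ be a $C^\infty$ function equal to $0$ on $(-\infty, 1/3]$ and to $1$ on $[2/3, +\infty)$. Define
$$
f(t, z) = -\langle \mu, t \rangle + \sum_n z_n^2(1 - z_n)^2 + \sum_n \chi(z_n)\big( w_n(t) - b_n(t) \big).
$$
The first sum is a continuous polynomial on $\ell_2$, and the second is locally finite. So $f$ is $C^\infty$. Moreover,
$$
f(t, z) = v(t) + \sum_n \Big[ z_n^2(1 - z_n)^2 + \chi(z_n) w_n(t) + \big(1 - \chi(z_n)\big) b_n(t) \Big]. \tag{8}
$$
The terms in brackets are nonnegative and weakly continuous, so $f$ is weakly lower semicontinuous.

**Part 2: optimal values and solutions.** The $n$-th bracket in (8) vanishes exactly when
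$$
\big( z_n = 0 \text{ and } b_n(t) = 0 \big) \quad \text{or} \quad \big( z_n = 1 \text{ and } t \in \operatorname{supp} b_n \big). \tag{9}
$$
Choosing $z_n$ according to (9) for $n \le n_0$ and $z_n = 0$ for $n > n_0$ gives $f(t, z) = v(t) + \sum_{n > n_0} b_n(t)$. Thus $\inf_z f(t, z) = v(t)$. By (7) one has $\beta = v$, so the family is smooth.

By (7) and (8), the solutions of $(\mathcal{P}_p)$ are the points $(p, z)$ such that (9) holds with $t = p$ for all $n$. From now on let $p$ satisfy (6). Then this set is nonempty and finite.

**Part 3: local saddle points.** Fix a solution $(p, z)$ and put $s(t) = f(t, z)$. The function $s$ is smooth, $s \ge v$, and $s(p) = v(p)$. The gradient of a nonnegative smooth function vanishes at its zeros, so
$$
\lambda_p := -\nabla s(p) = \mu + \sum_{n \colon b_n(p) > 0} \nabla b_n(p)
$$
does not depend on the choice of the solution. By (7), $s(p + k) \ge s(p) + |k|/2$ for $k \in K$. Hence $\langle \lambda_p, k \rangle \le -|k|/2$ on $K$, and in particular $\lambda_p \in K^*$.

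Choose $L \ge 1$ such that
$$
\big| s(t) - s(p) + \langle \lambda_p, t - p \rangle \big| \le L|t - p|^2 \quad \forall t \in B(p, 1). \tag{10}
$$
Let $|t - p| \le 1/(4L)$ and $\|z' - z\| < 1/3$. Then $\chi(z_n') = \chi(z_n)$ for all $n$, so $f(t, z') \ge s(t)$. For any decomposition $t - p = u + k$ with $k \in K$ one gets
$$
f(t, z') + \langle \lambda_p, u \rangle + 4L|u|^\alpha \ge s(p) + \frac{|k|}{2} + 4L|u|^\alpha - L|t - p|^2.
$$
If $|k| \ge |t - p|/2$, then $|k|/2 \ge L|t - p|^2$. Otherwise $|u| \ge |t - p|/2$, and then $4L|u|^\alpha \ge L|t - p|^2$ because $\alpha \le 2$. Thus $\mathscr{L}_p((t, z'), \lambda_p, 4L) \ge f(p, z)$, and $p$ is regular by Lemma 1.

**Part 4: absence of global saddle points.** Let $F_l$ contain $p$ and be porous at $p$. Since $p \notin O_l$, condition (9) gives $z_n = 0$ for every $b_n$ obtained from $a_l$. So (8) yields $s - v \ge 2^{-l-1}a_l$.

Suppose that $p \in \Sigma_{glob}$. Then $v \ge \omega_{p, \lambda, c}$ for some $\lambda$ and $c$. By (10), for $|q - p| \le 1$,
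$$
0 \le 2^{-l-1} a_l(q) \le s(q) - v(q) \le \langle \lambda - \lambda_p, q - p \rangle + (L + c)|q - p|^\alpha.
$$
If $\alpha > 1$, the nonnegativity of the right-hand side forces $\lambda = \lambda_p$. If $\alpha = 1$, the linear term is $O(|q - p|)$. In both cases $a_l(q) = O(|q - p|^\alpha)$, which contradicts property 3 of Lemma 3. ∎

**Theorem 3.** *For a set $A \subset \mathbb{R}^m$ the following statements are equivalent:*

1. *$A$ is contained in the exceptional set of an admissible family;*
2. *$A$ is piecewise porous;*
3. *there is a smooth family for which every $p \in A$ is regular and $A \cap \Sigma_{glob} = \emptyset$.*

*Proof.* The implication $3 \Rightarrow 1$ is obvious, and $1 \Rightarrow 2$ follows from Theorem 2.

Let us prove that $2 \Rightarrow 3$. Since singletons are porous, we may suppose that $A \ne \emptyset$. Write $A = \bigcup_{l \ge 1} A_l$, where the sets $A_l$ are nonempty, porous and closed in $A$. Put $F_l = \operatorname{cl} A_1 \cup \dots \cup \operatorname{cl} A_l$.

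Given $p \in A$, let $l$ be the least index with $p \in F_l$. The point $p$ belongs to all subsequent sets, so (6) holds. Furthermore, $p \in A \cap \operatorname{cl} A_l = A_l$, and $F_l$ coincides with $\operatorname{cl} A_l$ near $p$. Hence $F_l$ is porous at $p$, and Proposition 2 applies. ∎

Next we describe the sets that can occur when local saddle points exist for all right-hand sides.

**Theorem 4.** *For a set $A \subset \mathbb{R}^m$ the following statements are equivalent:*

1. *$A$ is contained in the exceptional set of an admissible family with $\Sigma_{loc} = \mathbb{R}^m$;*
2. *$A$ is scatteredly porous;*
3. *there is a smooth family for which every $p \in \mathbb{R}^m$ is regular, $A \cap \Sigma_{glob} = \emptyset$, and for all $p \in \mathbb{R}^m$ and $\lambda \in K^*$ the function $\mathscr{L}_p(\cdot, \lambda, c)$ attains a global minimum when $c$ is large enough.*

*Proof.* Again only $2 \Rightarrow 3$ needs a proof, and we may suppose that $A \ne \emptyset$.

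Fix a countable base of $\mathbb{R}^m$ and define sets $A_\xi$ by transfinite recursion, starting with $A_0 = A$. If $A_\xi \ne \emptyset$, choose a basic open set $U_\xi$ such that $A_\xi \cap U_\xi$ is nonempty and porous, and put $A_{\xi + 1} = A_\xi \setminus U_\xi$. At limit ordinals take intersections. The sets $U_\xi$ are pairwise distinct, so there is a least countable ordinal $\theta$ with $A_\theta = \emptyset$. Enumerate the sets $\operatorname{cl} A_\xi$, $\xi < \theta$, as $F_1, F_2, \dots$, with repetitions if necessary, and apply Proposition 2.

Every $p \in \mathbb{R}^m$ satisfies (6). This is clear if $p$ belongs to all $F_l$. Otherwise let $\xi$ be the least ordinal with $p \notin \operatorname{cl} A_\xi$. Each $F_l$ not containing $p$ is a subset of $\operatorname{cl} A_\xi$, so its distance from $p$ is at least $\operatorname{dist}(p, A_\xi) > 0$. Thus all right-hand sides are regular.

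Every $p \in A$ belongs to some $A_\xi \cap U_\xi$. The sets $\operatorname{cl} A_\xi$ and $\operatorname{cl}(A_\xi \cap U_\xi)$ coincide in $U_\xi$, so $\operatorname{cl} A_\xi$ is porous at $p$. Hence $p \notin \Sigma_{glob}$.

Finally, let $\mu$ be as in the proof of Proposition 2 and $c > |\lambda - \mu|$. The function minimized on the right-hand side of (2) is continuous and coercive, so it has a minimizer $q$. Any solution of $(\mathcal{P}_q)$ then minimizes $\mathscr{L}_p(\cdot, \lambda, c)$. ∎

*Remark 3.* The families in statement 3 of Theorem 4 satisfy, for every $p$, all hypotheses of the sufficient conditions in [9, Theorem 7] other than well-posedness. Indeed, $\beta$ is continuous, the minimum of the Lagrangian is attained, and the finitely many solutions share a multiplier, so the local constants are uniform. For $\alpha = 1$ the same is true of [9, Theorem 3].

*Remark 4.* For equality constraints, that is, for $K = \{0\}$, the sets in Theorem 3 are exactly the meagre sets, and those in Theorem 4 are exactly the nowhere dense sets.

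**Corollary 3.** *The exceptional set has Lebesgue measure zero for every admissible family if and only if $\alpha = 1$ and $\operatorname{int} K \ne \emptyset$. In all other cases there are families as in statement 3 of Theorem 4 for which the measure of $\Sigma_{glob} \cap B(0, 1)$ is arbitrarily small.*

*Proof.* If $\alpha = 1$ and $\operatorname{int} K \ne \emptyset$, apply Theorem 1 and part 2 of Proposition 1. Otherwise apply Theorem 4 to the porous set from part 3 of that proposition, with $\varepsilon$ small. ∎

The derivatives of the objective function in Proposition 2 need not be bounded on bounded sets. Our last example shows that failure on a set of positive measure also occurs for polynomial data.

**Example 4.** Let $m = 1$, $K = (-\infty, 0]$, $1 < \alpha \le 2$, and $X = Q = \mathbb{R} \times \ell_2$ with the Hilbert norm. Fix $0 < \varepsilon < 1/4$. Enumerate the pairs
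$$
\big(l2^{-i},\ \varepsilon i^{-2}2^{-i-1}\big), \qquad i \ge 1, \quad 0 \le l \le 2^i,
$$
as $(q_n, \delta_n)$. Thus $q_n \in [0, 1]$, $\delta_n \le 1/4$ and $\delta_n \to 0$. Put $x_n = (q_n, e_n)$, and for $x = (t, z)$ define
$$
\begin{aligned}
P(x) &= \sum_n z_n^2 \|x - x_n\|^2, \\
\tau(x) &= t + \sum_n z_n^2 (q_n - t), \\
R(x) &= \sum_n \delta_n (2z_n^2 - z_n^4).
\end{aligned}
$$
The functions
$$
f = -\tau - R + 20P, \qquad G = \tau + 20P
$$
are continuous polynomials of degree four.

If $\|x - x_n\| \ge 1/2$ for all $n$, then $P(x) \ge \|z\|^2/4$ and $R(x) \le \|z\|^2/2$. Hence
$$
f(x) + G(x) \ge 9\|z\|^2. \tag{11}
$$
If $\rho := \|x - x_n\| < 1/2$ for some $n$, then $z_n > 1/2$, so $P(x) \ge \rho^2/4$. Also $R(x) \le \delta_n + \rho^2/2$ and
$$
|\tau(x) - q_n| = \Big| (t - q_n)(1 - \|z\|^2) + \sum_{k \ne n} z_k^2 (q_k - q_n) \Big| \le \frac{7}{2}\rho^2.
$$
In this case, therefore,
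$$
G(x) \ge q_n + \rho^2, \qquad f(x) \ge -q_n - \delta_n + \rho^2. \tag{12}
$$

The pair $(f, G)$ equals $(-t, t)$ at $(t, 0)$ and $(-q_n - \delta_n, q_n)$ at $x_n$. So (11) and (12) give
$$
\beta(p) = \min\Big\{ -p,\ \inf_{n \colon q_n \le p} (-q_n - \delta_n) \Big\}.
$$
Since $\delta_n \to 0$, every problem $(\mathcal{P}_p)$ is solvable. For the same reason $\beta$ is the uniform limit of the lower semicontinuous functions obtained by keeping finitely many $n$, so it is lower semicontinuous. As $\beta(p) \ge -p - 1/4$, formula (2) shows that $\mathscr{L}_p(\cdot, \lambda, c)$ always attains its minimum.

Now let $p \in C_\varepsilon \cap [0, 1]$. Then $q_n \le p$ implies $q_n + \delta_n < p$. By (11) and (12), the point $(p, 0)$ is the unique solution of $(\mathcal{P}_p)$. At this point $\nabla G = (1, 0) = -\nabla f$, and (11) holds whenever $\|z\| < 1/2$. Thus the linear independence constraint qualification, strict complementarity, and the second order sufficient condition hold with multiplier $1$. Since $\mathscr{L}_p(\cdot, 1, c) \ge f + G - p$, the pair $((p, 0), 1)$ is a local saddle point.

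Suppose that $\beta \ge \omega_{p, \lambda, c}$ for some $\lambda$ and $c$. One has $\beta(q) \le -q$ with equality at $q = p$, and $\alpha > 1$, so $\lambda = 1$. Taking $q = q_n$ gives $\delta_n \le c|q_n - p|^\alpha$ for all $n$. Choosing the point $l2^{-i}$ nearest to $p$, one obtains
$$
\varepsilon i^{-2}2^{-i-1} \le c\,2^{-i\alpha} \quad \forall i \ge 1,
$$
which is false for large $i$. Hence there is no global saddle point for any $p$ in $C_\varepsilon \cap [0, 1]$, a set of measure greater than $1 - 4\varepsilon$.
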